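# Inflection Points of the Semiclassical Capacity for Ideal Bosons and Fermions in Convex Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the curvature of the channel capacity, as a function of temperature, has been proposed as a signature of condensation. We determine how far this signature extends for noninteracting spinless particles with the semiclassical density of states. In every convex trap in three dimensions, the bosonic capacity is strictly convex below the critical temperature and strictly concave above it, while the fermionic capacity is strictly concave at all temperatures. The hypotheses are sharp. In the three-dimensional potential $r^\gamma$ with any $0<\gamma<1$, free fermions show the signature without a transition, and in every other dimension the criterion fails for some convex trap.

---

A noiseless channel that carries massive particles, with given average energy and particle number, has a capacity equal to the grand-canonical entropy. This was shown by Sen(De), Sen, Gromek, Bruß, and Lewenstein [1], who also noticed that the shape of the capacity reflects the phase of the carriers. In their simulations, the bosonic curve is convex in the condensed phase and concave in the normal one. Free fermions show no such change, and an inflection found for attractive fermions is attributed to pairing. The evidence is numerical, and concerns boxes and harmonic traps [1,2].

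The thermodynamic functions of ideal gases in power law traps are known explicitly [3]. So are the order of the Bose-Einstein transition in such traps [4] and the anomalies of low-dimensional Fermi gases [5]. We are not aware of a result that fixes the sign of the curvature at all temperatures in a trap of general shape.

In this Letter we show that, for ideal gases with the semiclassical density of states, the signature is exact in *every convex trap in three dimensions*. We then classify all power law traps, which gives counterexamples beyond this class. The threshold has a geometric origin. Convexity of the trap makes the $2/7$-th power of the density of states concave, and $2/7$ is exactly the exponent at which a cold Fermi gas begins to imitate a condensate.

Consider then $N$ noninteracting spinless particles in a potential $V$ in $d$ dimensions. As in the theorem of Ref. [1], sums over levels are replaced by integrals with the density of states
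$$\rho(\varepsilon)\propto\int_{V<\varepsilon}(\varepsilon-V)^{d/2-1}\,d^dx .$$
By a convex trap we mean a convex $V:\mathbb R^d\to[0,\infty]$ that has infimum zero, is finite on an open set, and tends to infinity at infinity. Hard walls and flat bottoms are allowed. We set $k_B=1$ and write $\mathcal C(T)$ for the capacity, in nats, at fixed $N$.

We use the Brunn-Minkowski inequality and its Borell-Brascamp-Lieb form [6]: if $F^{1/s}$ is concave on a convex support, then integrating out $k$ variables gives a function whose $1/(s+k)$-th power is concave on its support. For a convex trap in three dimensions, it follows that $\mathrm{vol}\{V\le\varepsilon\}^{1/3}$ and $\rho(\varepsilon)^{2/7}$ are concave for $\varepsilon>0$.

Let $x=(\varepsilon-\mu)/T$, let $n(x)=1/(e^x\mp1)$ be the occupation number, and put $w=-n'$ and $t=-w'/w$. Regard $\rho$ as a function of $x$, and define $a$ and $y=x-a$ by
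$$\int y\,w\rho\,dx=0. \tag{1}$$
In the absence of a condensate, conservation of $N$ gives $d\mu/dT=-a$, so that $\partial x/\partial T=-y/T$. Hence $\mathcal C'=T^{-1}\int y^2w\rho\,d\varepsilon$. In the next derivative the term containing $da/dT$ vanishes by (1), and
$$T\mathcal C''=J\equiv\int(y^3t-3y^2)\,w\rho\,dx=\int y^3w\,d\rho . \tag{2}$$
For both statistics we need the following comparison.

**Lemma 1.** *Let $p>0$, and let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, with $f(0)=1$. Given a positive, exponentially decaying weight $k$, choose $\ell=1+y/b$, $0<b\le\infty$, with $\int k\ell^p=\int kf^p$. Let $\phi$ have polynomial growth, be negative on $(0,y_0)$, and increase strictly beyond $y_0$. If $\int\phi k\ell^p\ge0$, then $\int\phi kf^p\le\int\phi k\ell^p$, with equality only for $f=\ell$.*

To see this, let $K(y)=\int_y^\infty k\ell^p$, and let $\Phi(y)$ be the average of $\phi$ over $[y,\infty)$ with weight $k\ell^p$. The hypotheses give $\Phi>\phi$, so $\Phi$ increases strictly. By concavity, $g=(f/\ell)^p$ first increases and then decreases. The choice of $b$ says that $\int g'K=0$. The difference of the two integrals is $\int g'K\Phi$, which is therefore negative unless $g'=0$.

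***Bosons in a convex trap.*** Below the critical temperature $T_c$ we have $\mu=0$ and $\mathcal C'=\int x^2w(x)\rho(Tx)\,dx$. This increases strictly with $T$, because $\rho(\varepsilon)$ increases strictly. Above $T_c$ we use an inequality for polylogarithms.

**Lemma 2.** *Let $P_j\propto\zeta^jj^{-\alpha}$, $j\ge1$, be a probability distribution with mean $m$, where $0<\zeta<1$ and $\alpha\ge3/2$. Then $\langle j^2\rangle\ge m^3$ and $P_1\ge1/m$.*

We compare $P$ with the Borel distribution [7], $B_j=e^{-\omega j}(\omega j)^{j-1}/j!$, where $\omega=1-1/m$. It has mean $m$ and second moment $m^3$. Up to affine terms, $\ln(P_j/B_j)$ equals $\ln\Gamma(j+1)-(j-1+\alpha)\ln j$. This is strictly convex, because $(\ln\Gamma)''(j+1)>1/j-1/(2j^2)$. Thus $P_j<B_j$ exactly on an interval $[j_1,j_2]$, and equality of the means forces $1<j_1\le j_2<\infty$. So $P_1\ge e^{-\omega}\ge1/m$, and $\sum_j(j-j_1)(j-j_2)(P_j-B_j)\ge0$. This proves the lemma.

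Now let $d=3$ and $r=(V-\mu)/T-a$. Let $\Omega(r)$ be the volume of the region where this variable is at most $r$. Then $\Omega(0)>0$, and $\Omega^{1/3}$ is concave on its support. Put
$$\zeta=e^{-a-r},\qquad G(s)=s^3+\tfrac32s^2+\tfrac94s+\tfrac{15}8 .$$
We insert $w=\sum_jje^{-jx}$ in (1) and (2), and integrate over the kinetic energy. Up to a positive factor, for any $\lambda$,
$$J=\int I_\lambda\,d\Omega,\qquad I_\lambda=\sum_j\zeta^jj^{-5/2}\big[G(jr)-j\lambda(jr+\tfrac32)\big], \tag{3}$$
since the term in $\lambda$ integrates to zero by (1). We will use $\lambda=9.1$, $13.5$, or $19.5$.

Take first $r\le0$. Let $\nu=\sum_j\zeta^jj^{-3/2}\le2.62\,\zeta$, apply Lemma 2 with $\alpha=3/2$, and put $s=mr$. Since $\langle1/j\rangle\le(1+P_1)/2$,
$$I_\lambda/\nu\le s^3+\big(\tfrac32s^2+\tfrac94s\big)/m+\tfrac{15}{16}(1+P_1)-\lambda(s+\tfrac32).$$
For $-3/2\le s\le0$, the right side is at most $s^3+\frac{15}8-\lambda(s+\frac32)\le-\frac32$. For $s=-3/2-\theta$ with $\theta\ge0$, the bound $1/m\le P_1=\zeta/\nu$ gives
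$$I_\lambda\le\zeta\big[(\lambda-\tfrac92)\theta-3\theta^2-\theta^3-\tfrac32\big]+(\nu-\zeta)\big[\lambda\theta-(\theta+\tfrac32)^3+\tfrac{15}{16}\big].$$
For $\lambda=9.1$ both brackets are negative. For $\lambda=13.5$ they are at most $3.5$ and $0$, and for $\lambda=19.5$ at most $10.9$ and $4.9$. Hence $I_\lambda\le K_\lambda\zeta$, with $K_\lambda=0$, $3.5$, and $19$ respectively. If $d\Omega$ vanishes for $r>0$, the first choice already gives $J<0$.

Otherwise, apply Lemma 1 to $f^3=\Omega/\Omega(0)$, with $k=(r+\frac12)e^{-r}$ and $\phi=r^2(r-\frac32)/(r+\frac12)$. The condition $\int\phi k\ell^3\ge0$ holds term by term. This defines a finite $b$, and we normalize $\Omega(0)=b^3$. Since $(G-G')e^{-r}=(\phi-\frac34)k$, integration by parts gives
$$\int_{r>0}e^{-r}\big[G(r)-\lambda(r+\tfrac32)\big]d\Omega\le R_\lambda(b),$$
where $R_\lambda$ is the value of the left side for $\Omega=(r+b)^3$:
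$$R_\lambda(b)=39.375b^2+236.25b+519.75-\lambda(7.5b^2+21b+27).$$
The same argument applies to $\Omega(r/j)$, with a parameter $b_j$. We have $b_j\ge b$, because $(s+\frac32)e^{-s}$ decreases. So the terms $j\ge2$ of (3) contribute nonpositively on $r>0$, provided that $R_\lambda\le0$ on $[b,\infty)$.

For $r\le0$, concavity gives $\Omega\le(r+b)_+^3$. Integrating by parts again,
$$\int_{r\le0}e^{-r}d\Omega\le E(b)\equiv6e^b-3b^2-6b-6 .$$
Under the same proviso, therefore, $e^aJ\le R_\lambda(b)+K_\lambda E(b)$. There are three cases.

- For $b\ge4$, take $\lambda=9.1$. Then $R_\lambda(b)\le R_\lambda(4)=-7.35$.
- For $2\le b\le4$, take $\lambda=13.5$. The bound is below $-136$ at both endpoints, and after division by $b^2$ it is convex.
- For $b\le2$, take $\lambda=19.5$. Then $R_\lambda<-106b^2$ and $19E<69b^2$.

In each case $R_\lambda$ is negative and decreasing on $[b,\infty)$, as required. We have

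**Theorem 1.** *For ideal bosons in any three-dimensional convex trap, the semiclassical capacity is strictly convex for $T<T_c$, and $\mathcal C''<0$ for all $T>T_c$.*

***Fermions in a convex trap have no inflection.*** Here $w=1/(4\cosh^2(x/2))$ and $t=\tanh(x/2)$. Set $p=7/2$. We assume only that $\rho$ is nondecreasing and that $\rho^{1/p}$ is concave for $\varepsilon>0$. Then $a>0$. We first reduce the problem to two explicit families, by adapting the extreme point form of localization due to Fradelizi and Guédon [8].

Fix $a$. Let $\mathcal K$ consist of the functions $\rho=f^p$ that obey (1), where $f(y)\ge0$ is nondecreasing, concave where positive, and $f(0)=1$. Each has support $[-u,\infty)$ with $0<u<\infty$. Since $f\le1$ for $y\le0$, the constraint bounds $f(1)$, and $f\le f(1)(1+y)$ for $y\ge0$. By Helly's theorem, $\mathcal K$ is compact in $L^2(w\,dx)$. Among the maximizers of the linear functional $J$, choose one of largest norm. It suffices to show that $J<0$ for this function.

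Apply Lemma 1 with $k=yw$ and $\phi=y^2t-3y$, for which $\int\phi k\ell^p=\int y^3w\,d\ell^p\ge0$. Replacing $f$ by $\ell$ on $y\ge0$ keeps us in $\mathcal K$, since $1/b\le f'(0+)$. Maximality thus forces $f=1+y/b$ there. If $b=\infty$, the last form of (2) gives $J<0$.

For finite $b$, define on the support
$$U=\eta[\theta+(1-\theta)(y+u)],\qquad W=\min(f,U),$$
where $0\le\theta\le1$, and $\eta>0$ is so small that $\eta\le1/b$ and $U\le f/2$ for $y\ge0$. The ratio $W/f$ is nondecreasing for $\theta=0$ and nonincreasing for $\theta=1$. For some $\theta$, therefore, both $f^{p-1}W$ and $f^{p-1}(f-W)$ obey (1). Their $p$-th roots are geometric means of nondecreasing concave functions, so both lie in $\mathcal K$ after normalization. Their sum is $\rho$, so the choice of maximizer forces $W\propto f$. Hence $U\propto f$, that is,
$$f=1+y/b\quad\text{on }[-u,\infty),\qquad u\le b. \tag{4}$$

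***The linear trap.*** Suppose that $u=b$. This is the density of states of the three-dimensional potential $V=|\vec x|$. Put $\xi=b-a$ and $M_k=\int_0^\infty z^kw(z-\xi)\,dz$. Equations (1) and (2) give
$$b=M_{9/2}/M_{7/2},\qquad J\propto M_{11/2}-b^3M_{5/2}. \tag{5}$$
We use a reflection argument, of the kind familiar from the study of skewness [9], in the variable $\ln z$. For $\beta>0$, write
$$\delta_j=\frac{M_{4+j}}{\beta^{4+j}}-\frac{M_{4-j}}{\beta^{4-j}}=\int_0^\infty\sinh(jL)\,\Delta(L)\,dL,$$
where $\Delta=2\beta\,[e^{5L}w(\beta e^L-\xi)-e^{-5L}w(\beta e^{-L}-\xi)]$. At $\beta=b$ we have $\delta_{1/2}=0$, and we need $\delta_{3/2}<0$.

With $Y=\beta\sinh L$, the sign of $\Delta$ is that of $e^\xi-F$, where
$$F=e^{\beta\cosh L}\,\frac{\sinh[(Y-5L)/2]}{\sinh[(Y+5L)/2]} .$$
The sign of $dF/dL$ is that of
$$\cosh Y-5\,\frac{\sinh Y}{Y}+4\Big(1+\frac{2Y^2}{\beta^2}\Big)\sqrt{1+\frac{Y^2}{\beta^2}} .$$
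This expression vanishes at $Y=0$. It is convex in $Y^2$, since the last term is, and the first two sum to $\sum_k(2k-4)Y^{2k}/(2k+1)!$. So $F$ increases to infinity, possibly after an initial decrease. Consequently, $\Delta$ is positive on a bounded interval $(L_1,L_2)$ and negative outside it.

At $\beta=b$, this yields two sufficient conditions for $J<0$.

(i) $b\tanh(a/2)<5$. This says that $F(0+)<e^\xi$, so $\Delta$ changes sign only once. Since $\sinh(3L/2)/\sinh(L/2)$ increases, $\delta_{3/2}<0$.

(ii) $b^2\ge M_5/M_3$, that is, $\delta_1\le0$. Let $c_i=\cosh(L_i/2)$. Integrating $\Delta$ against $\sinh(L/2)\prod_i(\cosh(L/2)-c_i)$ gives $\delta_{3/2}<2(c_1+c_2)\delta_1\le0$.

To verify one of them, recall that $M_k=\Gamma(k+1)f_k(e^\xi)$. The Fermi function $f_k(z)$ is the mean of $z/(1+ze^{-X})$ over a gamma variable $X$ of shape $k$. It increases with $k$, and Jensen's inequality gives $z/(1+2^{-k}z)\le f_k(z)\le z$. For $\xi\le0$, it follows that $b\le\frac92(1+2^{-7/2})<5$, so (i) holds.

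For $\xi\ge0$ and integer $k$, we have
$$M_k=\int(\xi+x)^kw\,dx-(-1)^kk!\,f_k(e^{-\xi}).$$
The even moments of $w$ are $1$, $\pi^2/3$, $7\pi^4/15$, and $31\pi^6/21$. The polynomial parts of $M_5$ and $M_3$ have the ratio $B=\xi^2+7\pi^2/3$, while their remainders have a ratio between $20$ and $22.5$. Therefore
$$0\le B-\frac{M_5}{M_3}\le\frac{6(B-20)e^{-\xi}}{\xi(\xi^2+\pi^2)} . \tag{6}$$

Let $0\le\xi\le3.5$. If (ii) fails, then $b<\sqrt B$ and $a<s\equiv\sqrt B-\xi\in[2.43,4.8]$. Since $2\sqrt B=s+7\pi^2/(3s)$, condition (i) follows from
$$10s\coth(s/2)-s^2>7\pi^2/3=23.029\ldots$$
The left side is concave in $s^2$, by the partial fraction expansion of $\coth$, and it exceeds $23.08$ at both endpoints.

Finally let $\xi\ge3.5$, and choose $\beta^2=M_5/M_3$, so that $\delta_1=0$. By (6), $\beta^2\ge\xi^2+22.9$. With $c=64\pi^6/189>325$, the moments above give
$$-\beta^6\delta_2\ge c-(2B^2+12\xi B)e^{-\xi}\ge c-3.3B^2e^{-\xi}>0,$$
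$$-\beta^7\delta_3\le7c\xi+B^3e^{-\xi}.$$
In the first line we used (6), together with $B-20\le\xi^2+\pi^2/3$ and $(\xi^2+\pi^2/3)^2\le\xi^2(\xi^2+\pi^2)$.

Now put $s=\sinh^2(L/2)$. The signed measure $\sinh L\,\Delta\,dL$ has total mass zero, and its first moment in $s$ is $\delta_2/4<0$. It therefore gives a nonpositive integral to any increasing convex function of $s$, as one sees by subtracting the chord through the points corresponding to $L_1$ and $L_2$. Applied to $1-\frac s2+\frac38s^2-(1+s)^{-1/2}$, this yields $256\,\delta_{1/2}\ge3\delta_3-28\delta_2$. Hence
$$256\beta^6\delta_{1/2}\ge c\Big(28-\frac{21\xi}\beta\Big)-\Big(92.4B^2+\frac{3B^3}{5.9}\Big)e^{-\xi}.$$
The subtracted term decreases with $\xi$. For $3.5\le\xi\le4.7$ it is below $4160$, while the first term exceeds $4250$. For $\xi\ge4.7$ it is below $2150$, while the first term exceeds $7c>2275$. Thus $\delta_{1/2}>0$, which means $b>\beta$, and (ii) holds.

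***The truncated case.*** It remains to treat (4) with $u<b$. Put $q(y)=f^p\,w(a+y)/w(a)$ and $\psi(v)=3v+v^2t(a-v)$. Then $J/w(a)=J_+-J_-$, where
$$J_+=\frac pb\int_0^\infty\frac{y^3q}{f}\,dy,\qquad J_-=\int_0^u\psi(v)\,v\,q(-v)\,dv .$$
The constraint reads $\tau\equiv\int_0^\infty yq\,dy=\int_0^uv\,q(-v)\,dv$. We will bound both $J_+$ and $J_-$ in terms of $\tau$.

Maximality implies $\psi'(u)\ge0$. Otherwise we could replace the jump of $f$ by a steep linear ramp, placed so as to preserve $\tau$, and this would lower $J_-$. Since $2\psi'=(vt+2)^2+2-v^2$, we have $\psi'(v)<0$ exactly when $v>\sqrt2$ and
$$t(a-v)<\vartheta(v)\equiv(\sqrt{v^2-2}-2)/v .$$
The function $\vartheta$ increases. Hence $\psi$ is nondecreasing on all of $[0,u]$, and
$$t(a-v)\ge\vartheta(v)\qquad\text{for }\sqrt2<v\le u. \tag{7}$$

We also have $a>0.7$. For $u\ge1.8$ this follows from (7) at $v=1.8$. For $u<1.8$, monotonicity of $\rho$ shows that the mean of $w$ on $[x_0,\infty)$, with $x_0=a-1.8$, is at most $a$. That is, $(1+e^{x_0})\ln(1+e^{-x_0})\le1.8$, which forces $x_0>-1.1$.

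Moreover, $b\ge9/2$. Indeed, with $z=b+y$ and integrals over the support, $b\int z^pw=\int z^{p+1}w\ge\int z^{p+1}tw\ge(p+1)\int z^pw$.

For $y\ge0$, write $w(a+y)/w(a)=e^{-y}(1-n+ne^{-y})^{-2}$, where $n=n(a)<1/3$. The mean of $e^{-y}$ under the weight $yf^pe^{-y}$ is at most $1/4$. Jensen's inequality, and Taylor's theorem for $f^{5/2}$ and $f^{7/2}$ to third and fifth order, give
$$J_+\le(1-n)^{-2}P,\qquad\tau\ge(1-\tfrac34n)^{-2}Q .$$
Here, with $\epsilon=1/b\le2/9$,
$$P=21\epsilon\big(1+10\epsilon+\tfrac{75}2\epsilon^2+\tfrac{75}2\epsilon^3\big),\qquad Q=1+7\epsilon+\tfrac{105}4\epsilon^2+\tfrac{105}2\epsilon^3+28\epsilon^4 .$$
The ratio $\Lambda=P/Q^{3/2}$ increases on $[0,2/9]$. This is because $2P'Q-3PQ'$ is positive at both ends and its coefficients change sign only once. As $(1-\frac34n)^3\le(1-n)^2$, we obtain
$$J_+\le\Lambda\,\tau^{3/2},\qquad J_+/\tau\le5.7\,(1+e^{-a}/4)^2 . \tag{8}$$

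To bound $J_-$, let $\sigma$ be the largest of the numbers $0$, $0.3$, $0.45$, $0.6$ that does not exceed $p/b$. For $0<h\le u$, put $t_0=t(a-h/2)$ and $\kappa=h(t_0-\sigma)$. We use $f(-v)^p\le e^{-\sigma v}$ and the tangent of the concave function $\ln w$ at $a-h/2$. Since $t'=(1-t^2)/2$, this gives
$$q(-v)\le\hat q(v)\equiv Ae^{\kappa v/h},\qquad \ln A=\int_0^{h/2}[t(a-v)-t_0]\,dv\le\frac{h^2}{16}\big[1-(t_0)_+^2\big].$$
We also have
$$t(a-v)\ge t_0-\tfrac12(v-h/2)_+ . \tag{9}$$
Let $\hat\tau=\int_0^hv\hat q\,dv$ and $\hat J=\int_0^h\psi v\hat q\,dv$. Whenever $\hat\tau\le\tau$, the distribution $vq(-v)/\tau$ stochastically dominates $v\hat q/\hat\tau$. Since $\psi$ is nondecreasing, it follows that $J_-/\tau\ge\hat J/\hat\tau$.

Suppose first that $u\ge2.6$, and that $\hat\tau\le\tau$ at $h=2.6$. By (7), $a>2.74$, so $t_0>0.616$ and $\kappa>0$. Replacing $\hat q$ by a constant then lowers $\hat J/\hat\tau$, and (9) gives
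$$J_-/\tau\ge2h+\tfrac12h^2t_0-\tfrac{49}{640}h^3>5.93 .$$
By (8), $J_+/\tau<5.89$. So $J<0$.

Otherwise, since $\hat\tau\ge\tau$ at $h=u$, continuity gives an $h\le\min(u,2.6)$ with $\hat\tau=\tau$. Integration by parts and (9) yield
$$\hat J\ge Ah^3e^\kappa\Big[1+\int_0^1s^3e^{\kappa(s-1)}\Big(\sigma h-\frac{h^2}2(s-\tfrac12)_+\Big)ds\Big]\ge Ah^3e^\kappa D,$$
$$D=1+\frac{\sigma h}4\Big(1-\frac\kappa5\Big)-\frac{h^2}{1280}\big(37+12e^{-\kappa/2}\big).$$
Here the exponential was bounded below by its tangent at $s=1$, and above by its chord on $[\frac12,1]$.

A $\mathrm{Beta}(i,j)$ variable is sub-Gaussian with variance proxy $1/[4(i+j+1)]$ [10]. For $(i,j)=(2,1)$ this says that $\hat\tau\le\frac12Ah^2e^{2\kappa/3+\kappa^2/32}$. So, if $D>0$,
$$\frac{J_-}{\tau^{3/2}}\ge\Xi\equiv2\sqrt2\,D\exp\Big(-\frac{h^2[1-(t_0)_+^2]}{32}-\frac{3\kappa^2}{64}\Big).$$

From $a>0.7$ and (7), we have $t_0\ge-0.1$ always, $t_0\ge0.19$ if $h\ge2$, and $t_0\ge0.45$ if $h\ge2.3$. So $(h,t_0)$ lies in one of the rectangles
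$$[0,2]\times[-0.1,1],\qquad[0,2.3]\times[0.19,1],\qquad[0,2.6]\times[0.45,1].$$
Both $D$ and the exponent in $\Xi$ are concave in $h$ and in $t_0$ separately. (For $D$ as a function of $h$, use $\sigma(\sigma-t_0)\le0.42$ and $\partial_h^2(h^2e^{-\kappa/2})\ge-1$.) The minima of $D$ and of $\ln\Xi$ are therefore attained at corners.

At $h=0$ we have $\Xi=2\sqrt2$, and on the edge $t_0=1$ only the endpoints matter. The four remaining corners $(h,t_0)$ are listed below, with $\Xi$ rounded down. The last column is the maximum of $\Lambda$ in the given range, rounded up.

| $p/b$ | $\sigma$ | $(2,-0.1)$ | $(2.3,0.19)$ | $(2.6,0.45)$ | $(2.6,1)$ | $\Lambda$ |
|---|---|---|---|---|---|---|
| $[0,0.3)$ | 0 | 2.09 | 1.92 | 1.72 | 1.62 | 1.58 |
| $[0.3,0.45)$ | 0.3 | 2.42 | 2.33 | 2.21 | 2.18 | 2.10 |
| $[0.45,0.6)$ | 0.45 | 2.57 | 2.53 | 2.47 | 2.52 | 2.45 |
| $[0.6,7/9]$ | 0.6 | 2.71 | 2.72 | 2.72 | 2.89 | 2.69 |

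In every row $\Xi>\Lambda$, so $J_->J_+$ by (8). All cases of the maximizer have now been covered, and we have

**Theorem 2.** *For ideal fermions whose density of states is nondecreasing, with $\rho^{2/7}$ concave for $\varepsilon>0$, the capacity satisfies $\mathcal C''<0$ for all $T>0$ and all $N>0$. In particular, this holds for the semiclassical capacity in every convex trap in two or three dimensions.*

***Convexity and dimension cannot be relaxed.*** For the power law $V=|\vec x|^\gamma$ we have $\rho\propto\varepsilon^{\alpha-1}$, with $\alpha=d/2+d/\gamma$. Expanding (2) as in (5), one finds that, in the absence of a condensate, $\mathcal C''$ has the sign of
$$(\alpha^2-1)\,g_{\alpha+1}\,g_{\alpha-1}^3-\alpha^2g_\alpha^3\,g_{\alpha-2}, \tag{10}$$
where $g_k=\pm\mathrm{Li}_k(\pm e^{\mu/T})$, with the upper signs for bosons. At high temperature all $g_k\sim e^{\mu/T}$, so (10) is negative.

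Bosons condense when $\alpha>1$, and then $\mathcal C\propto T^\alpha$ below $T_c$. For $\alpha\ge3/2$, Lemma 2 gives $g_{\alpha-1}^3\le g_\alpha^2g_{\alpha-2}$. Since $g_{\alpha+1}<g_\alpha$, expression (10) is negative for all $T>T_c$. For $1<\alpha<3/2$, on the other hand, $g_{\alpha-1}^3\sim|\mu|^{3\alpha-6}$ dominates $g_{\alpha-2}\sim|\mu|^{\alpha-3}$ as $\mu\to0$. The curvature then remains positive above $T_c$. This failure reflects the known smoothness of the transition in that range [4].

For fermions, Theorem 2 covers $1\le\alpha\le9/2$. With $T_F$ the Fermi temperature, the Sommerfeld expansion at fixed $N$, which may be differentiated term by term, reads
$$\frac{\mathcal C}N=\frac{\pi^2\alpha}3\,\frac T{T_F}\Big[1+\frac{\pi^2}{30}(\alpha-1)(2\alpha-9)\frac{T^2}{T_F^2}+O(T^4)\Big].$$
Outside $[1,9/2]$ the correction is positive, so the capacity starts out convex. We have

**Theorem 3.** *Consider the semiclassical capacity of an ideal gas in a power law trap, with $\alpha=d/2+d/\gamma$.*

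*(a) For bosons with $\alpha\ge3/2$, the curvature changes sign at $T_c$ and nowhere else. For $1<\alpha<3/2$, it is positive on both sides of $T_c$, and becomes negative only at a higher temperature.*

*(b) For fermions, the capacity is concave at all temperatures if and only if $1\le\alpha\le9/2$. For every other $\alpha$, it is strictly convex at low temperatures and strictly concave at high ones.*

In three dimensions, $\alpha>9/2$ means $\gamma<1$. So the false signature appears precisely when the power law ceases to be convex. Free fermions in such a trap reproduce the convex-then-concave shape that Ref. [1] associates with pairing, although they undergo no transition.

Every other dimension has a convex counterexample. For $d=1$ with $V=x^4$, and for $d\ge4$ with $V=|\vec x|$, free fermions show an inflection. For $d=2$ with $V=|\vec x|^6$, bosons condense, but the curvature does not change sign at $T_c$.

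Our results concern the continuous density of states. They make no statement about the shell structure of a discrete spectrum, which is present in the finite-size curves of Refs. [1,2], or about interacting particles.

To conclude, for semiclassical ideal gases in three-dimensional convex traps, the capacity changes its curvature if and only if the carriers condense, and it does so exactly at the critical temperature. The statement fails for every nonconvex power law in three dimensions, and three is the only dimension in which it holds for all convex traps.

---

[1] A. Sen(De), U. Sen, B. Gromek, D. Bruß, and M. Lewenstein, Phys. Rev. Lett. **95**, 260503 (2005); quant-ph/0505028.

[2] A. Sen(De), U. Sen, B. Gromek, D. Bruß, and M. Lewenstein, Phys. Rev. A **75**, 022331 (2007); quant-ph/0512200.

[3] V. Bagnato, D. E. Pritchard, and D. Kleppner, Phys. Rev. A **35**, 4354 (1987); L. Salasnich, J. Math. Phys. **41**, 8016 (2000).

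[4] S.-H. Kim, C. K. Kim, and K. Nahm, J. Phys.: Condens. Matter **11**, 10269 (1999); M. M. Faruk, M. S. Hossain, and M. M. Rahman, arXiv:1512.01265.

[5] I. Chávez, M. Grether, and M. de Llano, Physica E **44**, 394 (2011).

[6] C. Borell, Period. Math. Hungar. **6**, 111 (1975); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[7] É. Borel, C. R. Acad. Sci. Paris **214**, 452 (1942).

[8] M. Fradelizi and O. Guédon, Adv. Math. **183**, 195 (2004). Localization originates with L. Lovász and M. Simonovits, Random Struct. Algorithms **4**, 359 (1993).

[9] W. R. van Zwet, Statist. Neerlandica **33**, 1 (1979). For arguments by sign changes, see S. Karlin, *Total Positivity* (Stanford University Press, 1968).

[10] O. Marchal and J. Arbel, Electron. Commun. Probab. **22**, no. 54 (2017).
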